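# Sharp Region Counts for Polyhedral and Parametric Partitions in Finite Adaptability

Claude

*Autonomous unpublished manuscript*

**Abstract.** A $K$-adaptable solution prepares $K$ decisions and uses a suitable one once the uncertainty is known. Rezaei, Wei, and Han (2026) represent such solutions by polyhedral partitions of the uncertainty set, and note that constraint uncertainty can force more than $K$ regions. We determine how many regions are needed. Consider robust problems over a polytope with $m$ inequalities that are affine in the uncertainty. Fix $K\ge2$, let $m$ grow, and take the worst case over all dimensions. Matching a $K$-adaptable solution with non-overlapping polyhedra then takes $\Theta(m^{\lfloor K/2\rfloor})$ regions. The parametric partitions of Rezaei et al., which are pulled back from a partition of an entire target space, take $(1+o(1))\,m^{K-1}$ regions. Their general tree scheme attains this count, while their orthant scheme takes $2^{\Theta(m)}$. For odd $K$, parametrization therefore squares the worst-case number of regions. The lower bounds hold on instances where $K$ decisions attain the fully adjustable value, even if every region may use a new decision. The exponents persist for linear programs with right-hand-side uncertainty. For expected costs under a distribution with a density, the exponent is $K-1$ for both polyhedral and parametric partitions.

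## 1 Introduction

Finite adaptability prepares a short list of decisions and selects from it after the uncertainty is observed (Bertsimas and Caramanis, 2010). The selection rule can be left implicit, as in $K$-adaptability (Hanasusanto et al., 2015). It can also be given by a partition of the uncertainty set into polyhedra (Bertsimas and Dunning, 2016; Postek and den Hertog, 2016). An explicit partition is attractive because each region defines an ordinary robust optimization (RO) problem.

Rezaei, Wei, and Han (2026) build a framework on such *polyhedral policies*. They prove convergence to the fully adjustable value and introduce *parametric* partitions, obtained by pulling back a fixed partition of a target space along an affine map. They propose three such schemes, based on orthants, decision trees, and general trees. The sizes of their reformulations and the number of their parallel subproblems grow with the number of regions.

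When only an affine objective is uncertain, $K$ decisions need just $K$ polyhedral regions. For uncertain constraints, Rezaei et al. note that some number $K'\ge K$ may be needed, but they do not bound it. Testing $m$ inequalities for each decision in turn gives about $m^{K-1}$ regions. We ask whether a better partition exists and whether a parametric scheme can represent it. Table 1 summarizes the answers.

For polyhedral policies, sequential testing is far from optimal. Three decisions never need more than $3m+1$ regions, and $K$ decisions never need more than $2^Km^{\lfloor K/2\rfloor}$. Our main result is that the exponent $\lfloor K/2\rfloor$ cannot be improved for any $K\ge2$. The lower bound applies to every partition into convex sets.

For parametric partitions, sequential testing is optimal, including the leading constant. No choice of target partition, affine map, or learning method recovers the saving above.

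For the scope of these bounds, we show that they need neither integer decisions nor uncertain constraint matrices. The same exponents occur in a project management linear program. In stochastic programming (SP), by contrast, the saving disappears.

**Table 1.** Regions needed to match $K\ge2$ decisions under $m\ge2$ uncertain inequalities.

| Policy class | Model | Lower bound | Upper bound |
|---|---|---|---|
| Polyhedral | RO | $\big(cm/(K^2\ln K)\big)^{\lfloor K/2\rfloor}$ | $2^Km^{\lfloor K/2\rfloor}$ |
| Parametric or tree | RO | $(m-1)^{K-1}$ | $1+m+\dots+m^{K-1}$ |
| Orthant | RO | $2^{\lfloor m/2\rfloor}$ | $2^{(K-1)m}$ |
| Polyhedral, parametric, or tree | SP | $(m-1)^{K-1}$ | $\frac12\big((m+2)^K-m^K\big)$ |

*Notes.* The worst case is over all dimensions, and $c=1/2400$. The SP row assumes a distribution with a density.

### 1.1 Literature Review

The closest earlier result we know is due to Kedad-Sidhoum et al. (2025). They show that the sets served by the $K$ decisions can be taken convex if they may overlap. Their Example 3 is a planar instance in which two decisions are feasible but no partition into two convex sets is. Our instances extend that example to more decisions and higher dimensions. Han et al. (2023) describe optimal partitions under right-hand-side uncertainty by finite unions of polyhedra. To our knowledge, the order of the number of polyhedra required has not been determined.

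Other work bounds the number of *decisions* needed to reach or approximate the fully adjustable value (Hanasusanto et al., 2015; El Housni and Goyal, 2018; Kurtz, 2024). In our instances $K$ decisions are already optimal, so the entire loss comes from the partition. In geometry, Chazelle (1984) gave a quadratic lower bound for convex partitions of nonconvex polyhedra in $\mathbb R^3$. Aronov et al. (2025) determined the complexity of arrangements of convex polyhedra in fixed dimension.

Our proofs borrow several ideas. The upper bound applies a theorem of Biró et al. (2010) on interval partitions, which arose in the study of Stanley depth. The main lower bound compares scenarios with one usable decision to scenarios with two. This follows corruption and information arguments in communication complexity (Razborov, 1992; Bar-Yossef et al., 2004; Göös et al., 2016). Its analytic ingredient, Lemma 1, bounds a derivative under dilation whose Gaussian counterpart is the convex influence of De et al. (2022). The bound for parametric partitions uses a midpoint argument familiar from integer programming (Kaibel and Weltge, 2015; Dadush and Tiwari, 2020).

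Section 2 treats polyhedral policies, and Section 3 treats parametric partitions. Section 4 presents the project management example, Section 5 covers SP, and Section 6 concludes. All proofs are in Appendix A. We write $[q]=\{1,\dots,q\}$, and $e_j$ denotes a unit vector.

## 2 Region Counts of Polyhedral Policies

Let $\Xi\subset\mathbb R^n$ be a polytope. By passing to its affine hull, we assume that it has nonempty interior. The robust $K$-adaptability problem is

$$
\begin{aligned}
\min\quad & z\\
\text{s.t.}\quad&\langle Q(y_k),\xi\rangle+q(y_k)\le z, &&\forall k\in[K],\ \xi\in\Xi_k,\\
&\langle Q_j(y_k),\xi\rangle+q_j(y_k)\le0, &&\forall k\in[K],\ j\in J,\ \xi\in\Xi_k.
\end{aligned}\tag{1}
$$

The minimum is over $z$, decisions $y_k\in\mathcal Y$, and arbitrary sets $\Xi_k$ with union $\Xi$. Constraints that do not involve $\xi$ are part of $\mathcal Y$. The number of *uncertain inequalities* is $|J|$, plus one if the objective depends on $\xi$. The *static* value is the optimal value for $K=1$.

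**Definition 1.** A *partition* of $\Xi$ is a finite family of closed sets with union $\Xi$ and pairwise disjoint interiors. A *polyhedral policy* is a partition into polyhedra together with, for each region, a decision that is feasible throughout that region. Its value is its worst-case cost.

As in Rezaei et al., regions may share boundary points. Let $N_{\rm poly}(K,m)$ be the least $N$ with the following property. In every instance with at most $m$ uncertain inequalities, every feasible solution of (1) is matched or improved in value by a polyhedral policy with at most $N$ regions. That policy may use any decisions in $\mathcal Y$.

### 2.1 Upper Bound

Take a solution of (1) with value $z$. For each decision that it uses, let $A_k$ be the set of scenarios where $y_k$ is feasible and costs at most $z$. These polyhedra cover $\Xi$, and each is defined by at most $m$ inequalities.

**Theorem 1.** *Suppose $\Xi$ is covered by $K$ polyhedra $A_1,\dots,A_K$, each defined by at most $m\ge1$ inequalities. Then $\Xi$ has a partition into at most $2^Km^{\lfloor K/2\rfloor}$ polyhedra, each contained in some $A_k$. Hence $N_{\rm poly}(K,m)\le2^Km^{\lfloor K/2\rfloor}$.*

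The case $K=3$ shows where the saving comes from. Every scenario lies in exactly one of
$$A_1\setminus A_2,\qquad A_2\setminus A_3,\qquad A_3\setminus A_1,\qquad A_1\cap A_2\cap A_3 .$$
Each difference splits into $m$ convex pieces according to the first violated inequality. This cyclic rule uses $3m+1$ regions, whereas sequential testing can use $1+m+m^2$.

### 2.2 Lower Bound

Write $\xi=(\xi_1,\dots,\xi_K)$ with blocks $\xi_k\in\mathbb R^r$. For $0<\delta\le1/2$, define the budgeted uncertainty set
$$
\Xi_\delta=\Big\{\xi\in[-1,1]^{Kr}:\ \sum_{k=1}^K\|\xi_k\|_\infty\le K-\delta\Big\}.\tag{2}
$$
Every scenario has a block of norm at most $1-\delta/K$. The next proposition, which is the core of the paper, shows that a convex partition needs many regions to identify a short block. Let $\Lambda=\lceil\ln(4K^2)\rceil$.

**Proposition 1.** *Let $K\ge2$, $0<\delta\le1/2$, and $\Lambda/r\le\theta<1$. Suppose $\Xi_\delta$ is partitioned into $N$ convex sets, each contained in $\{\xi:\|\xi_k\|_\infty\le1-\theta\}$ for some $k$. Then*
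$$N\ \ge\ \frac K4\,(64K\delta)^{-\lfloor K/2\rfloor}.$$

The proof starts from a uniform random point of the cube. Shrinking block $k$ by the factor $1-\delta$ moves the point into $\Xi_\delta$ and almost always forces the label $k$. We show that, in a small partition, shrinking a second block removes this label for too few choices of that block. Yet when blocks $k$ and $l$ are both shrunk, at most one of the two labels can survive. Counting pairs gives a contradiction.

To apply the proposition, let $r=\lfloor m/2\rfloor$, $\delta=\min\{1/2,K\Lambda/r\}$, and $\theta=\delta/K$. Over $\Xi_\delta$, consider
$$
\min\Big\{1-\sum_k y_k:\ \ y\in\{0,1\}^K,\ \ \sum_ky_k\le1,\ \ \pm\sum_ky_k\xi_{kj}\le1-\theta\ \ \forall j\in[r]\Big\}.\tag{3}
$$

**Theorem 2.** *For all $K,m\ge2$, instance (3) has at most $m$ uncertain inequalities and dimension $K\lfloor m/2\rfloor$. Its static value is $1$, and its $K$-adaptable and fully adjustable values are $0$. Every polyhedral policy with value below $1$ has at least*
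$$\Big(\frac{c\,m}{K^2\ln K}\Big)^{\lfloor K/2\rfloor}$$
*regions, where $c=1/2400$. Hence $N_{\rm poly}(K,m)=\Theta(m^{\lfloor K/2\rfloor})$ for every fixed $K\ge2$.*

The two theorems also apply when $K$ grows. For large $K$ and $m\ge K^3$, they give $N_{\rm poly}(K,m)=m^{\Theta(K)}$.

## 3 Region Counts of Parametric Polyhedral Partitions

We next consider the partitions in Definition 1 of Rezaei et al.

**Definition 2.** A polyhedral policy is *parametric* if its regions are $\Xi\cap T^{-1}(\mathcal L_i)$, $i\in[N]$, where $T:\mathbb R^n\to\mathbb R^\ell$ is affine and the polyhedra $\mathcal L_1,\dots,\mathcal L_N$ partition $\mathbb R^\ell$. It counts as having $N$ regions, even if some are empty. A *tree policy* is obtained by splitting $\Xi$ recursively with hyperplanes. An *orthant policy* has one region for each sign pattern of a fixed list of hyperplanes. For tree and orthant policies, we count only regions with nonempty interior.

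All three schemes of Rezaei et al. produce tree policies, and their general tree scheme can represent every tree. Define $N_{\rm par}$, $N_{\rm tree}$, and $N_{\rm orth}$ in the same way as $N_{\rm poly}$.

**Proposition 2.** *Let $K\ge2$ and $0<\delta\le1/2$. Consider a policy on $\Xi_\delta$ in which every region lies in $\{\xi:\|\xi_k\|_\infty<1\}$ for some $k$. If it is a parametric or tree policy, it has at least $(2r)^{K-1}$ regions. If it is an orthant policy, it also has at least $2^r$ regions.*

**Theorem 3.** *For all $K,m\ge2$,*
$$(m-1)^{K-1}\le N_{\rm par}(K,m)\le N_{\rm tree}(K,m)\le1+m+\dots+m^{K-1},$$
$$2^{\lfloor m/2\rfloor}\le N_{\rm orth}(K,m)\le2^{(K-1)m}.$$
*On instance (3), every policy with fewer regions than the lower bound for its class has the static value.*

For example, take $K=3$ and $m$ even. A polyhedral policy with $3m+1$ regions attains the fully adjustable value of (3). No parametric policy with fewer than $m^2$ regions improves on the static solution. The reason is that a parametric scheme must also partition the points *outside* $\Xi$, and the cyclic rule does not extend to them cheaply.

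**Remark 1.** The set $\Xi_\delta$ has on the order of $m^K$ facets, although $K$ auxiliary variables give it a compact description. Many facets are necessary for this separation. If $\Xi$ has $F$ facets, then $F$ further regions extend any polyhedral partition of $\Xi$ to $\mathbb R^n$.

## 4 A Project Management Example

The same behavior occurs with continuous decisions and right-hand-side uncertainty. Consider a project with $K$ consecutive stages. Stage $k$ has $2r$ parallel tasks with durations $1\pm\xi_{kj}$, $j\in[r]$, where $\xi\in\Xi_\delta$. A schedule allots time $1+y_k$ to stage $k$ and pays for tardiness beyond the deadline $2K-\delta/K$:
$$
\min\Big\{t:\ \ t\ge\sum_ky_k-K+\frac\delta K,\quad y_k\ge\pm\xi_{kj}\ \ \forall k,j,\quad y\in[0,2]^K,\ t\in[0,K+1]\Big\}.\tag{4}
$$
This linear program is strictly feasible, has a compact decision set, and is Lipschitz in $\xi$. It therefore satisfies the hypotheses of the convergence theorem of Rezaei et al. (their Theorem 1).

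**Corollary 1.** *Let $K\ge2$, $r\ge1$, $\lambda\in(0,1]$, and $\delta=\min\{1/2,K^2\Lambda/(\lambda r)\}$. Problem (4) has static value $\delta/K$, and $K$ schedules attain the fully adjustable value $0$. Moreover:*

*(i) A polyhedral policy with at most $2^K(2r)^{\lfloor K/2\rfloor}$ regions has value $0$.*

*(ii) Every polyhedral policy with value at most $(1-\lambda)\delta/K$ has at least $\big(c\lambda r/(K^3\ln K)\big)^{\lfloor K/2\rfloor}$ regions.*

*(iii) Every parametric or tree policy that improves on the static value has at least $(2r)^{K-1}$ regions. Every such orthant policy also has at least $2^r$.*

For $r=1$, the network is the one in the experiments of Rezaei et al., up to scaling, but with a larger uncertainty budget than they use. With this budget, each of their schemes needs $2^{K-1}$ regions for any improvement, while $K$ schedules meet the deadline.

## 5 Extension to SP

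Now replace the worst-case cost in (1) by the expected cost under a distribution with a density on $\Xi$. Decisions must still be feasible throughout their regions. A robust policy may use any decision whose cost is at most $z$, but a stochastic policy pays whenever it misses the cheapest one. This removes the freedom behind Theorem 1.

**Proposition 3.** *Let $K,m\ge2$. In the stochastic problem with at most $m$ uncertain inequalities, every feasible $K$-adaptable solution is matched or improved by a tree policy with at most $\frac12((m+2)^K-m^K)$ regions. In some instances, every polyhedral policy that attains the optimal $K$-adaptable value has at least $(m-1)^{K-1}$ regions.*

## 6 Conclusion

For fixed $K$ and unrestricted dimension, the worst-case number of regions needed to match $K$ robust decisions has order $m^{\lfloor K/2\rfloor}$ for polyhedral partitions and $m^{K-1}$ for parametric ones. Richer polyhedral classifiers on the whole space therefore cannot improve on general trees in this worst case. Going below the smaller bound requires a different policy class. Overlapping regions achieve this, since the $K$ sets $A_k$ already cover $\Xi$. In our examples, splitting on the nonlinear features $\|\xi_k\|_\infty$ also does.

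Two questions remain open. Our instances have dimension proportional to $Km$, and we do not know whether the exponent $\lfloor K/2\rfloor$ is attained in a dimension that depends only on $K$. We also do not know whether, on every individual instance, the smallest optimal parametric policy is polynomially bounded in the smallest optimal polyhedral one.

## Appendix A. Mathematical Proofs

We use two published results.

- **Interval partitions** (Biró et al., 2010). The nonempty subsets of $[K]$ can be partitioned into intervals $[X,Y]=\{S:X\subseteq S\subseteq Y\}$ with $X\ne\emptyset$ and $|Y|\ge\lceil K/2\rceil$.
- **Marginals** (Prékopa, 1973). Integrating a log-concave function over some of its variables gives a log-concave function of the others.

Throughout, write $A_k=\{\xi:a_{kj}(\xi)\le0\ \forall j\in[m]\}$ with affine functions $a_{kj}$.

**Proof of Theorem 1.** Fix an interval partition as above. For each interval $[X,Y]$ and each choice of indices $j_k\in[m]$ for $k\notin Y$, consider the set of $\xi\in\Xi$ satisfying
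$$\xi\in A_k\quad(k\in X),\qquad a_{kj}(\xi)\le0\quad(k\notin Y,\ j<j_k),\qquad a_{kj_k}(\xi)>0\quad(k\notin Y).$$
These sets are convex. Each $\xi\in\Xi$ lies in exactly one of them, because the nonempty set $\{k:\xi\in A_k\}$ determines the interval and the first violated inequalities determine the indices.

Their closures are polyhedra with disjoint interiors, and each lies in $A_k$ for any $k\in X$. There are fewer than $2^K$ intervals, and each contributes at most $m^{K-|Y|}\le m^{\lfloor K/2\rfloor}$ sets. ∎

Proposition 1 requires two lemmas. Let $\nu_s$ be the uniform probability measure on $[-s,s]^r$. The first lemma has no dependence on $r$, although $\nu_s$ and $\nu_1$ are nearly mutually singular when $r(1-s)$ is large.

**Lemma 1.** *If $g:\mathbb R^r\to[0,B]$ is log-concave and $0<s\le1$, then*
$$\int g\,d\nu_s\ \ge\ \int g\,d\nu_1-B\ln(1/s).$$

**Proof.** Let $I(s)=\int g\,d\nu_s$. Since $g$ is bounded, $I$ is locally Lipschitz on $(0,\infty)$. It suffices to show that $sI'(s)\le B$ for almost every $s$.

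For a given $s$, let $f_j(t)$ be the average of $g$ over the slice $\{x\in[-s,s]^r:x_j=t\}$. By Prékopa's theorem, $f_j$ is log-concave on $[-s,s]$. Its average is $I=I(s)$. For almost every $s$, the derivative of $\int_{[-s,s]^r}g$ is the sum of the integrals of $g$ over the $2r$ facets. Hence
$$sI'(s)=\sum_{j=1}^r\Big(\frac{f_j(s)+f_j(-s)}2-I\Big).\tag{5}$$

Log-concavity gives $f_j(s)f_j(t)\le f_j\big(\frac{s+t}2\big)^2$. Averaging over $t\in[-s,s]$ shows that $f_j(s)I$ is at most the average of $f_j^2$ over $[0,s]$. In the same way, $f_j(-s)I$ is at most its average over $[-s,0]$. With $Z\sim\nu_s$, we obtain
$$I\cdot\Big(\frac{f_j(s)+f_j(-s)}2-I\Big)\le\mathbb E f_j(Z_j)^2-I^2=\operatorname{Var}f_j(Z_j).$$

The variable $f_j(Z_j)-I$ is the orthogonal projection of $g(Z)$ onto the mean-zero functions of $Z_j$. These $r$ subspaces are mutually orthogonal because the coordinates are independent. By (5) and Bessel's inequality,
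$$I\cdot sI'(s)\le\sum_j\operatorname{Var}f_j(Z_j)\le\mathbb E\,g(Z)^2\le BI.$$
This proves the claim where $I(s)>0$. Where $I(s)=0$, the nonnegative function $I$ has a minimum, so its derivative is zero if it exists. ∎

Let $\mu^k$ be the product measure under which block $k$ has law $\nu_{1-\delta}$ and all other blocks have law $\nu_1$. For $l\ne k$, let $\mu^{kl}=\mu^{lk}$ be the product measure under which blocks $k$ and $l$ have law $\nu_{1-\delta}$ and the others have law $\nu_1$. All these measures have densities and are supported on $\Xi_\delta$. Put $\beta=-\ln(1-\delta)$.

**Lemma 2.** *For every closed convex set $P$, every $k\in[K]$, every $M>0$, and every integer $d\ge1$,*
$$\sum_{l\ne k}\mu^{kl}(P)\ \ge\ (K-d-K\beta M)\,\mu^k(P)-\binom{K-1}{d}M^{-d}.$$

**Proof.** Let $p_l(\xi_1,\dots,\xi_l)$ be the integral of the indicator of $P$ over blocks $l+1,\dots,K$, with their laws under $\mu^k$. Thus $p_l$ is the conditional probability of $P$ given the first $l$ blocks, and $p_0=\mu^k(P)$. Each $p_l$ is log-concave by Prékopa's theorem.

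Define the event $E_l=\{p_l>Mp_{l-1}\}$, which depends only on the first $l$ blocks. Given the first $l-1$ blocks, $p_l$ has mean $p_{l-1}$. By Markov's inequality, $E_l$ has conditional probability at most $1/M$; if $p_{l-1}=0$, that probability is zero. Conditioning successively gives
$$\mu^k\Big(\bigcap_{l\in D}E_l\Big)\le M^{-|D|}\qquad\text{for all }D\subseteq[K].\tag{6}$$

Fix $l\ne k$ and the first $l-1$ blocks. As a function of $\xi_l$, the truncation $g=\min\{p_l,Mp_{l-1}\}$ is log-concave and bounded by $Mp_{l-1}$. It equals $p_l$ outside $E_l$. Lemma 1 gives
$$\int p_l\,d\nu_{1-\delta}\ \ge\ \int g\,d\nu_{1-\delta}\ \ge\ \int p_l\,(1-\mathbf 1_{E_l})\,d\nu_1-\beta Mp_{l-1}.$$
The measures $\mu^k$ and $\mu^{kl}$ differ only in block $l$. Averaging over the first $l-1$ blocks therefore yields
$$\mu^{kl}(P)\ \ge\ (1-\beta M)\,\mu^k(P)-\mu^k(P\cap E_l).\tag{7}$$

Every integer $b\ge0$ satisfies $b\le d-1+\binom bd$. Apply this to the number of events $E_l$, $l\neq k$, that occur, and integrate over $P$. By (6),
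$$\sum_{l\ne k}\mu^k(P\cap E_l)\le(d-1)\,\mu^k(P)+\binom{K-1}dM^{-d}.$$
Summing (7) over the $K-1$ indices $l\ne k$ completes the proof. ∎

**Proof of Proposition 1.** Label each region with one index $k$ such that $\|\xi_k\|_\infty\le1-\theta$ throughout it. Let $N_k$ be the number of regions with label $k$, and let $U_k$ be their union. Distinct regions are convex with disjoint interiors, so they intersect in null sets.

For $l\ne k$, we have $\mu^k(U_l)\le(1-\theta)^r\le e^{-\Lambda}\le1/(4K^2)$. The regions cover the support of $\mu^k$, so
$$\mu^k(U_k)\ge1-\frac1{4K}.$$

Take $d=\lfloor K/2\rfloor$ and $M=1/(8K\beta)$. Then $K-d\ge K/2$ and $\binom{K-1}d\le2^{K-1}\le4^d$. Summing Lemma 2 over the regions with label $k$ gives
$$\sum_{l\ne k}\mu^{kl}(U_k)\ \ge\ \Big(\frac K2-\frac18\Big)\Big(1-\frac1{4K}\Big)-N_k\Big(\frac4M\Big)^d\ \ge\ \frac K2-\frac14-N_k\Big(\frac4M\Big)^d.$$

On the other hand, $\mu^{kl}(U_k)+\mu^{kl}(U_l)\le1$ for every pair $\{k,l\}$. Summing over $k$ yields
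$$\frac{K(K-1)}2\ \ge\ \frac{K^2}2-\frac K4-N\Big(\frac4M\Big)^d.$$
Thus $N\ge\frac K4(M/4)^d=\frac K4(32K\beta)^{-d}$. Finally, $\beta\le2\delta$ because $\delta\le1/2$. ∎

**Proof of Theorem 2.** In (3), the decision $y=0$ is always feasible and costs $1$. The decision $e_k$ costs $0$ and is feasible exactly when $\|\xi_k\|_\infty\le1-\delta/K$. These $K$ sets cover $\Xi_\delta$ by averaging. None contains $\Xi_\delta$, since the scenario with $\xi_k=e_1$ and all other blocks zero belongs to $\Xi_\delta$. This gives the stated values.

A policy with value below $1$ uses some $e_k$ on every nonempty region. Note that $\Lambda\le6\ln K$ and $m\le3r$. If $r\ge2K\Lambda$, then $\delta=K\Lambda/r$ and $\theta=\Lambda/r$. With $d=\lfloor K/2\rfloor\ge1$, Proposition 1 gives
$$N\ge\frac12\Big(\frac r{64K^2\Lambda}\Big)^d\ge\Big(\frac r{768K^2\ln K}\Big)^d\ge\Big(\frac{cm}{K^2\ln K}\Big)^d.$$
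If $r<2K\Lambda$, then $m<36K\ln K$ and the claimed bound is less than $1$. The last assertion follows by combining this bound with Theorem 1. ∎

**Proof of Proposition 2.** First consider a parametric policy. The convex sets $L_i=T^{-1}(\mathcal L_i)$ cover $\mathbb R^{Kr}$. In particular, they cover the $(2r)^K$ points of $H=\{\pm e_1,\dots,\pm e_r\}^K$.

Fix $i$, and choose $k$ such that $\|\xi_k\|_\infty<1$ on $L_i\cap\Xi_\delta$. Any $k$ will do if this set is empty. Suppose two distinct points of $H\cap L_i$ agree in block $k$. In a block where they differ, their midpoint has norm at most $1/2$. The midpoint therefore lies in $L_i\cap\Xi_\delta$, but its block $k$ has norm $1$, a contradiction. Hence $|H\cap L_i|\le2r$, and $N\ge(2r)^{K-1}$.

Next consider a tree policy. Starting at the root, remove every split for which one side meets $\Xi_\delta$ in a set with empty interior, and keep the subtree on the other side. The current region lies entirely in that other closed halfspace, so the regions with nonempty interior do not change. The leaves of the pruned tree partition all of $\mathbb R^{Kr}$. With $T$ the identity, this is a parametric policy with the same count, and the first part applies.

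Finally, consider an orthant policy. Choose a point $u$ with $\|u\|_\infty<1/2$ that lies on none of the hyperplanes. Its region $P$ satisfies $\|\xi_k\|_\infty<1$ for some $k$. The $r$-dimensional cube
$$\Sigma=\{\xi:\ \xi_l=u_l\ \ \forall l\ne k,\ \ \|\xi_k\|_\infty\le1\}$$
satisfies $\sum_l\|\xi_l\|_\infty<1+(K-1)/2\le K-\delta$, so it lies in $\Xi_\delta$.

The nonempty polytope $P\cap\Sigma$ avoids the relative boundary of $\Sigma$. Any of its vertices is therefore interior to $\Xi_\delta$ and lies on $r$ hyperplanes of the policy with linearly independent normals. All $2^r$ sign patterns of these hyperplanes occur on open subsets of $\Xi_\delta$ near that vertex. ∎

**Proof of Theorem 3.** The lower bounds follow from Proposition 2 applied to (3), since $2r\ge m-1$. The pruning argument above works for any $\Xi$ and gives $N_{\rm par}\le N_{\rm tree}$.

For the upper bound on trees, test $a_{11}\le0,\dots,a_{1m}\le0$ in order. Use decision $1$ if all tests pass, and move to decision $2$ at the first failure. Continue in this way, and use decision $K$ without testing if the first $K-1$ decisions fail. Omit any split whose outcome is the same almost everywhere on the current region.

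The tree has at most $1+m+\dots+m^{K-1}$ leaves, all with nonempty interior. Almost every point of a leaf lies in the closed set $A_k$ of its decision. Hence the whole leaf does.

For orthant policies, take the hyperplanes of all nonconstant $a_{kj}$ with $k<K$. The interior of a full-dimensional region lies either inside some $A_k$ with $k<K$, or outside all of them and hence inside $A_K$. The closed region lies in the same $A_k$. A nonempty lower-dimensional region is contained in any full-dimensional region that contains one of its relative interior points, so it also has a valid decision. ∎

**Proof of Corollary 1.** A static schedule needs $y_k\ge1$ for all $k$, so the static value is $\delta/K$. The schedule with $y_k=1-\delta/K$ and $y_l=1$ for $l\ne k$ has zero tardiness. Within $\Xi_\delta$, it is feasible exactly when the $2r$ inequalities $\|\xi_k\|_\infty\le1-\delta/K$ hold. These $K$ sets cover $\Xi_\delta$, and Theorem 1 gives (i).

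A schedule with tardiness at most $(1-\lambda)\delta/K$ has $\sum_ky_k\le K-\lambda\delta/K$. Thus $y_k\le1-\theta$ for some $k$, where $\theta=\lambda\delta/K^2$. If $\lambda r\ge2K^2\Lambda$, then $\theta=\Lambda/r$, and Proposition 1 gives
$$N\ge\frac12\Big(\frac{\lambda r}{64K^3\Lambda}\Big)^{\lfloor K/2\rfloor}.$$
This implies (ii), since $\Lambda\le6\ln K$. If $\lambda r<2K^2\Lambda$, the bound in (ii) is less than $1$.

A schedule with tardiness below $\delta/K$ has $y_k<1$ for some $k$. Proposition 2 then gives (iii). ∎

**Proof of Proposition 3.** For the upper bound, test the constraints of each of the $K$ decisions up to the first violation. A nonempty set $S$ of feasible decisions arises from at most $m^{K-|S|}$ outcomes. Then find the cheapest decision in $S$ by $|S|-1$ comparisons of affine functions. Omit splits whose outcome is constant almost everywhere, as in the proof of Theorem 3.

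The decision of each leaf is feasible throughout the leaf. Almost everywhere, it is also the cheapest feasible one among the $K$ decisions. The number of leaves is at most
$$\sum_{\emptyset\ne S\subseteq[K]}2^{|S|-1}m^{K-|S|}=\tfrac12\big((m+2)^K-m^K\big).$$

For the lower bound, take (3) with $K-1$ blocks, $r=\lfloor m/2\rfloor$, $\theta=1/4$, and the uniform distribution on $\Xi=[-1,1]^{(K-1)r}$. There are exactly $K$ decisions, including $y=0$. The optimal expected cost is the probability of
$$G=\{\xi\in\Xi:\ \|\xi_k\|_\infty>3/4\ \ \forall k\in[K-1]\}.$$

In a polyhedral policy with this cost, the regions that use $y=0$ cover $G$ and meet its complement in a null set. The full-dimensional ones among them already cover $G$, because they are closed and cover a dense subset of it. In particular, they cover $\{\pm e_1,\dots,\pm e_r\}^{K-1}$.

The midpoint of two distinct points of this set has a block of norm at most $1/2$, so it has a neighborhood disjoint from $G$. A full-dimensional convex region containing both points would meet that neighborhood in positive measure. Each of these regions therefore contains at most one of the points, and there are at least $(2r)^{K-1}\ge(m-1)^{K-1}$ regions. ∎
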